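# A Branch-Free $O(\log\log\frac1\varepsilon)$ Real-Number Algorithm for the $P_*(\kappa)$-Matrix Horizontal Linear Complementarity Problem with a Centered Start

Claude

*Autonomous unpublished manuscript*

## Abstract

A full-Newton step interior-point method makes no test that depends on the data. It is a fixed sequence of arithmetic operations, of length proportional to $\log\frac1\varepsilon$. We show that $\log\log\frac1\varepsilon$ is enough. For each $n$, $\kappa$ and $\varepsilon$ we construct one sequence of exact real additions, subtractions, multiplications and divisions. Given any $P_*(\kappa)$-horizontal linear complementarity problem of dimension $n$ and a well-centered strictly feasible point, it returns a strictly feasible point whose gap is smaller by the factor $\varepsilon$. Neither strict complementarity nor a condition number is involved. The length is $\log\log\frac1\varepsilon$ times a polynomial in $n$, $\kappa$ and the arithmetic cost of linear optimization. By a recent preprint, that cost is polynomial in $n$. We also prove that the dependence on $\varepsilon$ is optimal. The main tool is a general theorem for removing comparisons from real-number algorithms.

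**Keywords:** Horizontal linear complementarity problem (HLCP); Full-Newton step; Straight-line program; Quadratic convergence

## Introduction

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $x,s$ with

$$Qx+Rs=b,\qquad x,s\ge0,\qquad x^Ts=0.\tag{P}$$

For $\kappa\ge0$, the pair $(Q,R)$ is a $P_*(\kappa)$-pair if

$$Qu+Rv=0\ \Longrightarrow\ \sum_i(u_iv_i)^-\le(1+4\kappa)\sum_i(u_iv_i)^+,\tag{1}$$

where $t^\pm=\max\{\pm t,0\}$. The case $\kappa=0$ contains linear optimization (LO) and convex quadratic optimization.

Interior-point methods for this class go back to Kojima et al. [2]. Mansouri and Asadi [1] carried the full-Newton step method for LO [3] over to (P) and obtained the iteration bound $O(\sqrt n(1+\kappa)\log\frac n\varepsilon)$. Ma, Végh and Vladu [4] recently replaced the factor $\sqrt n(1+\kappa)$ by $n^{9/8}\sqrt{1+\kappa}$ when the latter is smaller. The method of [1] has no line search, and its parameters are fixed in advance. Hence it performs the same operations on every instance, and its output is one rational function of the data. We call such a method *branch-free*. A data-independent operation count is also the reason that full-Newton steps are used in real-time control [5].

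The quadratic convergence proved in [1] is convergence to a point of the central path. The gap itself decreases only linearly. No choice of targets repairs this: on the problem $x=s$ with $n=1$, a full-Newton step with target $\mu\ge0$ gives $x^+=(x^2+\mu)/(2x)\ge x/2$. Monteiro and Wright [6] proved a general obstruction of this kind for degenerate problems. Adaptive methods converge quadratically under strict complementarity [7, 8], and higher-order ones converge superlinearly without it [9]. These rates set in at a moment that depends on the instance. For LO, Monteiro and Tsuchiya [10] gave a bound with a doubly logarithmic term, but it also contains a condition number. The branch-free methods for (P) known to us all have length at least proportional to $\log\frac1\varepsilon$.

In this paper we determine how fast a branch-free method can converge. Assume that a bound $\kappa$ is known and that a well-centered start is given, as in [1]. We prove that $p\cdot k$ exact real operations reduce the gap by the factor $2^{-2^k}$, for every $k\ge1$ and on all instances at once (Theorem 4.1). Thus every $p$ further operations in the budget square the error bound. Here $p$ is polynomial in $n$, $\kappa$ and the arithmetic cost of LO. With the strongly polynomial LO algorithm of the preprint [11], it is polynomial in $n$ and $\kappa$ (Corollary 4.2). Conversely, $2k-15$ operations are necessary for all large $k$ (Theorem 4.3).

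The closest earlier results concern rational approximation. Newman [12] approximated $|t|$. Compositions of Zolotarev functions approximate the sign function away from zero with a doubly logarithmic number of operations [13]. Boullé, Nakatsukasa and Townsend [14] used this to replace the gates of a ReLU network by rational functions. Those gates are continuous. The tests in an optimization algorithm are not, and any rational substitute fails near a tie. For some problems, such as finding the roots of a polynomial, branching cannot be avoided at all [15].

We overcome this by simulating an exact algorithm on $n^2+1$ fixed perturbations of the instance, at least one of which is far from every avoidable tie. Condition (1) then lets us merge the results without knowing which one is right. The use of generic translates and of rapidly decreasing test sequences comes from algebraic complexity theory, in particular from the witness theorem in [16] and from Koiran [17]. We need a metric version of it. The auxiliary exact algorithm in Section 2 of the Results borrows the view of a central point as a coordinatewise maximum from Allamigeon et al. [18].

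Throughout, $xs$ is the componentwise product, $e$ is an all-one vector, and $X=\operatorname{diag}(x)$. The Euclidean and spectral norms are both written $\|\cdot\|$, and logarithms have base 2. For $z=(x,s)$ and $z'=(x',s')$ we put

$$g(z)=x^Ts,\qquad \langle z,z'\rangle=x^Ts'+s^Tx'.$$

If $z_j$ is one of $x_i,s_i$, then $z_{\bar j}$ is the other. We write $\tau_m=2^{-2^m}$, so that $\tau_{m+1}=\tau_m^2$. The *norm* of a polynomial is the sum of the moduli of its coefficients. The set $\mathcal Z(N,d)$ consists of the nonzero integer polynomials in $N$ variables with degree at most $d$ and norm at most $2^d$. The symbol $\operatorname{poly}(\cdot)$ denotes a quantity bounded by a fixed polynomial in its arguments.

## Materials and Methods

### 1. Programs, Machines and Circuits

A *program* is a finite sequence of operations $+,-,\times,\div$, each applied to inputs, to the constant 1, or to earlier results. Its *length* is the number of operations. It is *regular* if no divisor vanishes on any real input. The constants $\tau_0,\dots,\tau_m$ cost $O(m)$ operations.

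A *machine* is a real-number machine in the sense of [16], without irrational constants. It may branch on comparisons, and we also allow it to take square roots. A *circuit* is a sequence of gates of the following types: input, $0$, $1$, $+$, $-$, $\times$, $\operatorname{sgn}$ and $t\mapsto\sqrt{|t|}$, where $\operatorname{sgn}0=0$. Each output of a circuit is the quotient of two designated gates.

Suppose a machine stops within $T$ steps on a set of inputs in $\mathbb R^N$. Then on that set it is simulated by a circuit with $\operatorname{poly}(N,T)$ gates and nonzero output denominators. This is the usual unrolling [16]. The control state is stored as 0/1 values, all instructions are carried out at each time, and the right one is selected by multiplication. Divisions disappear when each register is stored as a fraction, and the root of $f/f'\ge0$ is $\sqrt{|ff'|}/(f'\operatorname{sgn}f')$.

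### 2. The Normalized Problem

An input $(Q,R,b,x^0,s^0)$ is *admissible* for $(n,\kappa)$ if (1) holds and

$$Qx^0+Rs^0=b,\qquad x^0,s^0>0,\qquad \max_i x^0_is^0_i\le4\min_i x^0_is^0_i.\tag{2}$$

The starting condition of [1] implies (2).

Divide $x$ by $x^0$ and $s$ by $s^0$ componentwise. Then (1) holds with the integer $K=\lceil4(1+4\kappa)\rceil$ in place of $1+4\kappa$. The matrix $QX^0-RS^0$ is nonsingular, since a null vector $y\ne0$ would give a pair $(X^0y,-S^0y)$ violating (1). Put

$$G=-(QX^0-RS^0)^{-1}(QX^0+RS^0).\tag{3}$$

A program of length $O(n^3)$ computes $G$. Indeed, $H^{-1}=(H^TH)^{-1}H^T$, and a positive definite matrix can be inverted without pivoting. The solutions of the scaled linear equations are the points

$$z_G(y)=(e+y+Gy,\ e+y-Gy),\qquad y\in\mathbb R^n.$$

Let $\mathcal F$ be the set of nonnegative ones. It contains $z_G(0)=e$. With $\Psi(w)=K\sum_iw_i^+-\sum_iw_i^-$, condition (1) becomes

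$$\Psi\big(y^2-(Gy)^2\big)\ge0\qquad\text{for all }y\in\mathbb R^n.\tag{4}$$

We denote by $\mathcal G(n,K)$ the set of matrices satisfying (4).

### 3. Quoted Results

Let $\Lambda(n)$ bound the number of steps in which some deterministic machine solves every LO problem with real data, $n$ variables and at most $6n$ inequalities. Enumerating bases gives $\Lambda(n)=2^{O(n)}$. We use three results from the literature.

**(A)** [11] A deterministic algorithm solves LO exactly, for real data, with a number of arithmetic operations, comparisons and control steps polynomial in the numbers of variables and constraints. Thus one can take $\Lambda(n)=\operatorname{poly}(n)$. The preprint [11] credits the first such algorithm to OpenAI (2026). We use (A) only in Corollary 4.2.

**(B)** [19, 20] Let $F_0,\dots,F_r$ be polynomials in $N$ variables over an algebraically closed field, of degree at most $d\ge3$ and without a common zero. Then $\sum_jH_jF_j=1$ for some polynomials $H_j$ with $\deg H_jF_j\le2d^N$.

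**(C)** [12] If $f$ is a real rational function of degree at most $D$, where $D\ge5$, then $\sup_{|t|\le1}\big|f(t)-|t|\big|\ge\frac12\exp(-9\sqrt D)$.

## Results

### 1. Properties of the Feasible Set and of the Full-Newton Step

In Sections 1 and 2 we fix $G\in\mathcal G(n,K)$. The first lemma is a standard consequence of the $P_*(\kappa)$ property (cf. [2]).

**Lemma 1.1** For $z,z'\in\mathcal F$ one has

$$\langle z,z'\rangle\le K\big(g(z)+g(z')\big),\qquad e^Tz\le K\big(n+g(z)\big).\tag{5}$$

Every convex combination of points $z^j\in\mathcal F$ satisfies

$$g\Big(\sum_j\alpha_jz^j\Big)\le K\sum_j\alpha_jg(z^j).\tag{6}$$

**Proof:** Put $w=(x-x')(s-s')$. Then $w^+\le xs+x's'$. By (4),

$$g(z)+g(z')-\langle z,z'\rangle=e^Tw\ge-(K-1)e^Tw^+\ge-(K-1)\big(g(z)+g(z')\big).$$

This is the first inequality, and $z'=e$ gives the second. For (6), apply the first inequality to each term of $\frac12\sum_{j,l}\alpha_j\alpha_l\langle z^j,z^l\rangle$. □

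The next lemma makes room for perturbations inside $\mathcal G(n,K)$.

**Lemma 1.2** One has $\|G\|\le\sqrt K$. If $0<\eta<1$ and $\|E\|\le\eta/K$, then $G'=(1-\eta)G+E\in\mathcal G(n,K)$.

**Proof:** Let $w=y^2-(Gy)^2$. By (4),

$$\|Gy\|^2-\|y\|^2=-e^Tw\le(K-1)e^Tw^+\le(K-1)\|y\|^2,$$

which proves the first claim. Convexity of the square gives $(G'y)^2\le(1-\eta)(Gy)^2+(Ey)^2/\eta$. Hence

$$y^2-(G'y)^2\ge(1-\eta)w+\eta y^2-(Ey)^2/\eta.$$

The function $\Psi$ is positively homogeneous, and its slope in each coordinate lies between 1 and $K$. Therefore

$$\Psi\big(y^2-(G'y)^2\big)\ge(1-\eta)\Psi(w)+\eta\|y\|^2-K\|Ey\|^2/\eta\ge0.\qquad\square$$

We also need a coarse form of the complexity result of [1].

**Lemma 1.3** Let $z=(x,s)\in\mathcal F$ be positive, with $\max_ix_is_i\le\omega\min_ix_is_i$, and let $0<\alpha\le1$. Then $O(nK\omega\log\frac2\alpha)$ full-Newton steps produce a point $z'\in\mathcal F$ with $\frac\alpha2xs\le x's'\le2\alpha xs$.

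**Proof:** After scaling we may assume $z=e$, with $K'=K\omega$ in place of $K$. Decrease $\mu$ from 1 to $\alpha$ by factors at least $1-\theta$, where $\theta=1/(8nK')$. After each update, take one full-Newton step, defined by $s\Delta x+x\Delta s=\mu e-xs$ and the homogeneous linear constraints. This system is nonsingular by (1).

We show that $\|xs/\mu-e\|\le1/(4K')$ is maintained. After an update of $\mu$, the vector $w=xs/\mu$ satisfies

$$\delta:=\|w-e\|\le\frac{1/(4K')+\theta\sqrt n}{1-\theta}\le\frac1{2K'}.$$

The Newton equation gives $\Delta x_i\Delta s_i/\mu\le(1-w_i)^2/(4w_i)$. So the positive entries of $\Delta x\Delta s/\mu$ sum to at most $\delta^2/2$. By (1),

$$\|\Delta x\Delta s/\mu\|_1\le(1+K')\delta^2/2\le1/(4K').$$

At step length $t\in[0,1]$ the products equal $(1-t)xs+t\mu e+t^2\Delta x\Delta s>0$. Hence the full step is strictly feasible and restores the invariant. □

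Put

$$\Omega=\{z\in\mathcal F:\ e^Tz\le3Kn\}.$$

This is a polytope of dimension at most $n$. By (5) it contains every $z\in\mathcal F$ with $g(z)\le2n$.

**Corollary 1.4** For each $\mu\in(0,1]$ there is $z^c\in\Omega$ with $\frac\mu2e\le x^cs^c\le2\mu e$. There is also $z^*\in\Omega$ with $g(z^*)=0$.

**Proof:** Apply Lemma 1.3 to $z=e$. Then let $\mu\to0$ and use compactness. □

### 2. An Exact Algorithm with Tests

In this section we build the machine whose tests will later be removed. Its running time must not depend on the accuracy or on the size of the data. To achieve this, we show that the quantities which control it can have only polynomially many orders of magnitude.

Fix $a\in\mathbb R^N$. A *$d$-logarithm* is a number $\log|f(a)/f'(a)|$, where $f,f'\in\mathcal Z(N,d)$ do not vanish at $a$. The next lemma is a quantitative form of Abhyankar's inequality [21]. It plays the part that Goemans' lemma plays in Radzik's analysis of the discrete Newton method [22].

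**Lemma 2.1** Let $d\ge2$. A sequence of $d$-logarithms with $h_1\ge1$ and $h_{j+1}\ge2h_j$ has at most $\operatorname{poly}(N,\log d)$ terms, whatever $a$ is.

**Proof:** Take any $N+1$ such logarithms $t_j=\log|\varphi_j|$, where $\varphi_j=f_j(a)/f_j'(a)$ and $0\le j\le N$. Put

$$M=(2(N+1)d)^N+1,\qquad d_1=(N+1)Md,\qquad E=(d_1+1)^N.$$

Then $E<M^{N+1}$. Consider the $M^{N+1}$ polynomials $\prod_jf_j^{i_j}(f_j')^{M-i_j}$ with $0\le i_j<M$. They lie in $\mathcal Z(N,d_1)$, and so in a space of dimension at most $E$. By Cramer's rule they satisfy a nontrivial integer linear relation whose coefficients $c_i$ obey

$$\sum_i|c_i|\le C:=(E+1)(E2^{d_1})^E.$$

Evaluating at $a$ gives $\sum_ic_i\prod_j\varphi_j^{i_j}=0$. Among the monomials with nonzero coefficient, the two of largest modulus therefore differ by a factor of at most $C$. Thus, for some $i\ne i'$,

$$\Big|\sum_j(i_j-i'_j)t_j\Big|\le\log C.\tag{7}$$

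Choose an integer $\lambda=\operatorname{poly}(N,\log d)$ with $2^\lambda>\max\{4M,2\log C\}$. Suppose the sequence has more than $(N+1)\lambda$ terms, and take $t_j=h_{1+(j+1)\lambda}$. Then $t_0\ge2^\lambda$ and $t_{j+1}\ge2^\lambda t_j$. If $j$ is the last index with $i_j\ne i_j'$, the left side of (7) is at least $t_j(1-2M2^{-\lambda})\ge t_j/2>\log C$. This is a contradiction. □

We apply the lemma to $a=(G,K)$, so $N=n^2+1$. By Cramer's rule, the coordinates of a vertex of $\Omega$ are quotients of integer polynomials in $a$, with a common denominator, of degree $O(n)$ and norm $2^{O(n^2)}$. Consider any positive product or quotient of at most twenty factors of the forms $v_j$, $g(v)$ and $\langle v,v'\rangle$, where $v,v'$ are vertices. Its logarithm is a $d$-logarithm for a suitable $d=O(n^2)$. Fix this $d$, and let $\sigma=\operatorname{poly}(n)$ be the bound in Lemma 2.1. Put

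$$\Gamma=10Kn^2,\qquad B=\Gamma^{12}.$$

A point $z\in\Omega$ can be written as a convex combination of at most $n+1$ vertices in $\operatorname{poly}(n)$ steps. To do so, find a vertex of the smallest face containing $z$, move from it through $z$ to a smaller face, and repeat. The vertex $v$ with the largest coefficient satisfies $v\le(n+1)z$, and so

$$g(v)\le\Gamma g(z).\tag{8}$$

We call this *rounding* $z$ to a vertex.

A *$\mu$-point* is a point $z\in\mathcal F$ with $g(z)\le\Gamma\mu$ and $xs\ge\Gamma^{-10}\mu e$. If $z'\in\mathcal F$ and $g(z')\le\Gamma\mu$, then (5) gives $z_j'z_{\bar j}\le2K\Gamma\mu$. Hence every $\mu$-point $z$ satisfies

$$z'\le Bz\qquad\text{for all }z'\in\mathcal F\text{ with }g(z')\le\Gamma\mu.\tag{9}$$

**Lemma 2.2** Given a vertex $v^0$ of $\Omega$ with $\mu=g(v^0)\in(0,1]$, a machine finds a $\mu$-point in $\operatorname{poly}(n,\Lambda(n))$ steps.

**Proof:** For a vertex $v$ define

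$$\lambda(v)=\min\Big\{1,\ \frac{\mu}{\langle v,v^0\rangle},\ \sqrt{\frac\mu{g(v)}}\Big\},\qquad \hat v=(1-\lambda(v))v^0+\lambda(v)v,$$

where terms with a zero denominator are omitted. Then $g(\hat v)\le3\mu$. Let $z^c$ be as in Corollary 1.4. It is used only in the analysis. By (5), $\hat v\le10Knz^c\le\Gamma z^c$.

We keep a list of vertices, and let $\ell$ be the coordinatewise maximum of $\lambda(v)v$ over the list. Initially the list contains, for each $j$, a vertex maximizing $z_j$ over $\Omega$. Since $e\in\Omega$, we always have

$$0<\ell\le\Gamma z^c.$$

We stop when $\ell_j\ell_{\bar j}\ge\Gamma^{-9}\mu$ for all $j$. We then choose, for each $j$, a listed vertex attaining $\ell_j$, and return the average of the corresponding $2n$ points $\hat v$. This average is at least $\ell/(2n)$, and its gap is at most $3K\mu$ by (6). So it is a $\mu$-point.

Otherwise we perform the following round. Put $q_j=\sqrt{\mu\ell_j/\ell_{\bar j}}$, so that $q_jq_{\bar j}=\mu$, and let

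$$\Omega_q=\{z\in\Omega:\ z\le v^0+q,\ \ \langle z,v^0\rangle\le3Kn\mu\}.$$

For each $j$, maximize $z_j$ over $\Omega_q$. Decompose the maximizer into at most $n+1$ vertices of $\Omega$ and add them to the list. Let $\ell^{\rm new}$ be the resulting vector.

*Every point of $\Omega_q$ is at most $\Gamma\ell^{\rm new}$.* For $z\in\Omega_q$ we have

$$z_jz_{\bar j}\le v_j^0z_{\bar j}+z_jv^0_{\bar j}+\mu.$$

This is clear if $z_j\le v_j^0$ or $z_{\bar j}\le v^0_{\bar j}$. Otherwise it follows from $(z_j-v^0_j)(z_{\bar j}-v^0_{\bar j})\le\mu$. Hence $g(z)\le4Kn\mu$. A term $\alpha v$ in a decomposition of $z$ satisfies $\alpha v\le z$, so

$$\alpha\le1,\qquad\alpha\langle v,v^0\rangle\le3Kn\mu,\qquad\alpha^2g(v)\le4Kn\mu.$$

Thus $\alpha\le3Kn\lambda(v)$. Summing over the decomposition of the $j$th maximizer shows that $\max_{\Omega_q}z_j\le\Gamma\ell_j^{\rm new}$.

*Each round makes progress.* Let $\theta=\min\{1,\min_jq_j/z_j^c\}$. By (5), $\langle z^c,v^0\rangle\le3Kn\mu$. Therefore $(1-\theta)v^0+\theta z^c\in\Omega_q$, and

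$$\ell^{\rm new}\ge\theta z^c/\Gamma.$$

If $\theta\ge1/(2\Gamma^3)$, then $\ell_j^{\rm new}\ell_{\bar j}^{\rm new}\ge\mu/(8\Gamma^8)$ for all $j$, and we stop.

If not, let $j$ attain the minimum defining $\theta$, and put $h=\log\big(\mu/(\ell_j\ell_{\bar j})\big)$. From $z_j^c\le2\mu/z^c_{\bar j}\le2\Gamma\mu/\ell_{\bar j}$ we obtain $\theta\ge2^{-h/2}/(2\Gamma)$. So $h>4\log\Gamma$. Also $\ell^{\rm new}_j\ge q_j/\Gamma=2^{h/2}\ell_j/\Gamma$, whence

$$h^{\rm new}\le h/2+\log\Gamma\le3h/4.$$

For a fixed pair $\{j,\bar j\}$ the number $h$ never increases, and $2h$ is always a $d$-logarithm. Three reductions of the above kind at least halve it. By Lemma 2.1, applied to the reversed sequence, each pair accounts for at most $3\sigma$ rounds. So there are at most $3n\sigma+1$ rounds. □

**Lemma 2.3** There is a machine that, for every $G\in\mathcal G(n,K)$, finds $y$ with $z_G(y)\ge0$ and $g(z_G(y))=0$ in $\operatorname{poly}(n,K,\Lambda(n))$ steps.

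**Proof:** To *process* a point of gap at most $1/\Gamma$, we round it to a vertex. If that vertex has gap zero, the machine stops. Otherwise we let $\mu$ be its gap and compute a $\mu$-point by Lemma 2.2.

At the start, apply Lemma 1.3 to $e$ to reach gap at most $1/\Gamma$, and process the result. The machine then works in phases. A phase receives the gap $\mu_0$ of a vertex and a $\mu_0$-point $z^0$, and runs as follows.

1. Apply Lemma 1.3 to $z^0$ with $\omega=\Gamma^{11}$ and $\alpha=B^{-7}/2$. Process the result to obtain $\mu_1$ and a $\mu_1$-point $z^1$.
2. Put $\rho=\mu_1/\mu_0$. From each pair $\{j,\bar j\}$ choose an index with the smaller ratio $z_j^1/z_j^0$. Call the set of chosen indices $U$.
3. Look for $z\in\Omega$ such that $z\le Bz^1$ and $z_j\le\rho B^{-2}z_j^1$ for all $j\in U$. If there is one, process it, replace $(\mu_1,z^1)$ by the result, and return to step 2. If there is none, pass $(\mu_1,z^1)$ to the next phase.

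Put $h=\log(1/\rho)$ and $\beta=\log B$. The number $h$ is a $d$-logarithm. By (8), step 1 gives $h\ge6\beta$.

A point found in step 3 has gap at most $\rho B^{-1}\Gamma\mu_1$, so its rounding has gap at most $\rho\mu_1$. Thus $h$ at least doubles. By Lemma 2.1, a phase executes step 3 at most $\sigma$ times.

It remains to count the phases. Fix a solution $z^*$. The two ratios of a pair in step 2 have product at most $B\rho$. Hence

$$z^1_j\le\sqrt{B\rho}\,z_j^0\qquad(j\in U).\tag{10}$$

By (9), $z^*\le Bz^1$. So when step 3 fails, there is $j\in U$ with $z_j^*>\rho B^{-2}z_j^1$. Charge the phase to such a $j$, and put $r=\log(Bz_j^1/z_j^*)$. Then

$$0\le r\le h+3\beta\le3h/2.$$

Let $(h_i,r_i)$, $i=1,2,\dots$, be the final values in the successive phases charged to one index $j$. The values of $\mu$ decrease throughout. So by (9), the initial point of the $i$th of these phases is at most $B$ times the final point of the $(i-1)$th. With (10), this gives

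$$r_i\le r_{i-1}+\tfrac32\beta-\tfrac12h_i\le r_{i-1}-\tfrac14h_i.$$

It follows that $r_i\le\frac67r_{i-1}$ and $h_i\le4r_{i-1}$. Consequently

$$h_{i+18}\le4\left(\tfrac67\right)^{17}r_i\le6\left(\tfrac67\right)^{17}h_i\le\tfrac12h_i.$$

By Lemma 2.1, at most $18\sigma$ phases are charged to $j$. The machine therefore stops within $36n\sigma+1$ phases, each of which takes $\operatorname{poly}(n,K,\Lambda(n))$ steps. From the final vertex $(x,s)$ it returns $y=(x+s)/2-e$. □

### 3. Removing the Tests

The results of this section do not involve complementarity. The first lemma uses the classical scaled Newton iteration for the sign function (cf. [13, 14]), in a form that has no real poles.

**Lemma 3.1** Let $m\ge1$ and $\tau=\tau_m$. There are regular programs $\mathrm{Sg}$, $\mathrm{Ab}$ and $\mathrm{Rt}$ of length $O(m)$ such that $\mathrm{Ab}(t)\ge|t|$ for all real $t$, and such that for $|t|\le1/\tau$,

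$$\mathrm{Ab}(t)\le|t|+\tau,\qquad\big|\mathrm{Rt}(t)-\sqrt{|t|}\big|\le\tau.$$

If $\tau\le|t|\le1/\tau$, then also $|\mathrm{Sg}(t)-\operatorname{sgn}t|\le\tau$.

**Proof:** For $0<c\le1$ let $\phi_c(t)=2ct/(c^2+t^2)$. This function is odd, preserves signs and has modulus at most 1. It maps $[c^2,1]$ into $[c,1]$. Also $1-\phi_1(t)\le(1-t)^2$.

Apply $\phi_c$ with $c=\tau_{m+2},\tau_{m+1},\dots,\tau_0$ in turn, and then apply $\phi_1$ another $m+3$ times. The first stage maps $[\tau^8,1]$ into $[\frac12,1]$. So the whole composition $S$ maps $[\tau^8,1]$ into $[1-\tau^8,1]$. Put $\mathrm{Sg}(t)=S(\tau t)$ and $r(t)=t\,\mathrm{Sg}(t)$. Then $r\ge0$ everywhere, and

$$0\le|t|-r(t)\le\tau^7\qquad(|t|\le1/\tau).$$

Put $\rho=r(t)+\tau^7>0$ and $\mathrm{Ab}(t)=(t^2+\rho^2)/(2\rho)$. This is always at least $|t|$. For $|t|\le1/\tau$ we have $\rho\ge|t|$, so $\mathrm{Ab}(t)\le\rho\le|t|+\tau$.

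For $u\ge0$, the value $r(\sqrt u)$ can be computed without a square root. Its successive iterates have the form $\sqrt u\,W$, where $W$ starts at $\tau$ and is updated by $W\mapsto2cW/(c^2+uW^2)$. At the end, $r(\sqrt u)=uW$. Hence $\mathrm{Rt}(t)=r\big(\sqrt{r(t)}\big)$ is a regular program. Its error is at most $\tau^7+\tau^{7/2}\le\tau$. □

The next lemma provides a short list of perturbations that works for every input.

**Lemma 3.2** Let $N,m\ge1$, $d\ge3$ and $\tau=\tau_m$. There are an integer $m_1=m+\operatorname{poly}(N,\log d)$ and vectors $\xi^0,\dots,\xi^N\in[0,\tau]^N$, with coordinates in $\{\tau_m,\dots,\tau_{m_1}\}$, that have the following property. For every $a\in\mathbb R^N$ with $\|a\|_\infty\le1/\tau$ there is an index $j$ such that

$$|f(a+\xi^j)|\ge\tau_{m_1}\qquad\text{for all }f\in\mathcal Z(N,d).\tag{11}$$

Moreover, $\tau_{m_1}\le\tau^{3d}$.

**Proof:** Put $E=(2d^N+1)^N$, $C=(E4^d)^E$ and $N'=N(N+1)$. Choose $M=2^\nu$, with an integer $\nu=\operatorname{poly}(N,\log d)$, so that $M>Ed$ and $2^M\ge2EC$. Let $t=\tau^M$. The $N'$ coordinates of $\xi^0,\dots,\xi^N$ will be

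$$t,\ t^M,\ t^{M^2},\ \dots,\ t^{M^{N'-1}}.\tag{12}$$

Put $m_1=m+\nu(N'+2)$. The last claim holds because $M>3d$.

If (11) failed for every $j$, we could choose an offending polynomial $f_j$ for each $j$. It therefore suffices to prove that

$$\max_j|f_j(a+\xi^j)|\ge\tau_{m_1}\qquad\text{for all }f_0,\dots,f_N\in\mathcal Z(N,d).$$

For the moment, regard the coordinates of $\xi=(\xi^0,\dots,\xi^N)$ as indeterminates, and put $F_j=f_j(a+\xi^j)$. As polynomials in $a$, the $F_j$ have no common zero over the algebraic closure of $\mathbb Q(\xi)$. Indeed, at such a zero each of the $N+1$ points $a+\xi^j$ would generate a field of transcendence degree at most $N-1$ over $\mathbb Q$. Together with $a$, these points generate a field containing $\mathbb Q(\xi)$. Its transcendence degree would be at most $N+(N+1)(N-1)=N'-1$, which is impossible.

By (B), there is an identity $\sum_jH_jF_j=1$ in which each term has degree at most $2d^N$ in $a$. This is a consistent system of at most $E$ linear equations for the coefficients of the $H_j$. Its entries lie in $\mathbb Z[\xi]$ and have degree at most $d$ and norm at most $4^d$. Apply Cramer's rule to a maximal nonsingular submatrix, setting the remaining unknowns to zero. We obtain

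$$\Delta(\xi)=\sum_j\tilde H_j(a,\xi)F_j(a,\xi),\qquad\Delta\ne0.\tag{13}$$

The $\tilde H_j$ together contain at most $E$ monomials in $a$. Their coefficients, and $\Delta$ itself, are integer polynomials in $\xi$ of degree at most $Ed<M$ and norm at most $C$.

Now substitute (12). Distinct monomials of $\Delta$ become distinct powers of $t$, with exponents below $M^{N'}$. Since $Ct\le\frac12$, the lowest term dominates, and $|\Delta|\ge t^{M^{N'}}$. On the other hand,

$$\sum_j|\tilde H_j(a,\xi)|\le EC\,\tau^{-2d^N}\le t^{-2}.$$

By (13), $\max_j|F_j|\ge t^{M^{N'}+2}\ge\tau^{M^{N'+2}}=\tau_{m_1}$. □

**Theorem 3.3** Consider a circuit with $N$ inputs and $T\ge N$ gates. Let $m\ge1$ and $\tau=\tau_m$. There are fixed vectors $\xi^0,\dots,\xi^N\in[0,\tau]^N$ and a regular program of length $\operatorname{poly}(T)\,m$, mapping $a\in\mathbb R^N$ to vectors $y^0,\dots,y^N$, with the following property. Suppose that $\|a\|_\infty\le1/\tau$ and that the output denominators of the circuit are nonzero at all the points $a+\xi^j$. Then, for at least one $j$, the vector $y^j$ is within $\tau$ in every coordinate of the output of the circuit at $a+\xi^j$.

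**Proof:** Put $D=2^T$ and $d=(2D)^{T+1}$. Take the $\xi^j$ and $m_1$ from Lemma 3.2, and put $\gamma=\tau_{m_1+1}$. Given $a$, choose $j$ as in (11) and write $a'=a+\xi^j$. We first show that every gate value $v$ at $a'$ satisfies

$$v=0\qquad\text{or}\qquad\gamma\le|v|\le1/\gamma.\tag{14}$$

Replace each sign gate by its value at $a'$, and introduce a variable $\rho_l$ for the $l$th root gate. By induction, each gate is an integer polynomial in the inputs and the $\rho_l$, of degree at most $D$ and norm at most $2^D$. At $a'$ we have $\rho_l^2=V_l$, where $V_l$ is plus or minus such a polynomial and involves only the inputs and $\rho_1,\dots,\rho_{l-1}$.

Let $V$ be the polynomial of the gate in question. Start with $\Phi=Y-V$, where $Y$ is a new variable, and eliminate the $\rho_l$ from last to first. To eliminate $\rho_l$, form $\Phi(\rho_l)\Phi(-\rho_l)$ and replace $\rho_l^2$ by $V_l$. The result is still monic in $Y$ and still vanishes at the actual values. If $\Phi$ has degree at most $d'$ and norm at most $2^{d'}$, the result has degree at most $Dd'$ and norm at most $2^{2d'+Dd'}\le2^{2Dd'}$.

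Starting from $d'=2D$, we end with a polynomial of degree at most $d$ and norm at most $2^d$. Each of its coefficients with respect to $Y$ is either the zero polynomial or an element of $\mathcal Z(N,d)$. At $a'$, the nonzero ones have modulus at least $\tau_{m_1}$. The sum of their moduli is at most $(4/\tau)^d\le\tau^{-3d}\le1/\tau_{m_1}$. A nonzero root of such a monic polynomial has modulus between $\tau_{m_1}^2$ and $1/\tau_{m_1}$. This proves (14).

We now define the program. It runs a modified copy of the circuit at each of the $N+1$ shifted inputs. Use Lemma 3.1 with $m_2=m_1+2T+5$ in place of $m$, and make the following replacements:

- a root gate becomes $\mathrm{Rt}$;
- $\operatorname{sgn}v$ becomes $\frac12\big(\mathrm{Sg}(v-\gamma/2)+\mathrm{Sg}(v+\gamma/2)\big)$;
- an output quotient $f/f'$ becomes $ff'/(f'^2+\gamma^{16})$.

The program is regular, and its length is $\operatorname{poly}(T)\,m$.

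Consider the copy at $a'$. We claim that the error at gate $i$ is at most $\tau_{m_2-2i}$, which is at most $\gamma^{16}$. Suppose that all earlier errors are at most $\epsilon=\tau_{m_2-2i+2}$. By (14), an arithmetic gate has error at most $3\epsilon/\gamma$. A root gate has error at most $\sqrt\epsilon+\tau_{m_2}$.

At a sign gate, both arguments of $\mathrm{Sg}$ have modulus between $\gamma/4$ and $2/\gamma$. Both have the sign of the exact argument if that is nonzero, and they have opposite signs if it is zero. So the error is at most $\tau_{m_2}$. In every case the error is at most $\epsilon^{1/4}=\tau_{m_2-2i}$, as claimed.

Finally, consider an output $f/f'$. The computed numerator and denominator differ from $ff'$ and $f'^2$ by at most $3\gamma^{15}$ and $4\gamma^{15}$. By (14), $f'^2\ge\gamma^2$ and $|f/f'|\le\gamma^{-2}$. Hence the output error is at most $2\gamma^{-2}(3\gamma^{15}+4\gamma^{13})\le\gamma\le\tau$. □

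### 4. Complexity Analysis

Fix $n$, $\kappa$ and $k\ge1$. Put

$$K=\lceil4(1+4\kappa)\rceil,\qquad N=n^2,\qquad c=6K^3n^2.$$

Let $m$ be the least integer with $\tau:=\tau_m\le2^{-2^k}/c^4$. Then $m=k+O(\log\log c)$. Unroll the machine of Lemma 2.3 into a circuit with input $G$, and let $\Pi$ be the program that Theorem 3.3 assigns to this circuit and to $m$. The algorithm is shown in Figure 1, where $\mathrm{Ab}$ is taken from Lemma 3.1 with the same $m$.

> **Branch-free algorithm for $P_*(\kappa)$-HLCP**
>
> **Input:** an admissible $(Q,R,b,x^0,s^0)$.
>
> 1. Compute $G$ by (3).
> 2. Compute $(y^0,\dots,y^N):=\Pi\big((1-Kn\tau)G\big)$.
> 3. For $j=0,\dots,N$, put $z^j:=z_G(y^j)$ and
> $$\nu_j:=\tau+\frac12\sum_{l=1}^{2n}\big(\mathrm{Ab}(z_l^j)-z_l^j\big),\qquad\hat z^j:=\frac{z^j+\nu_je}{1+\nu_j}.$$
> 4. Put
> $$(\hat x,\hat s):=\frac{\sum_j\hat z^j/g(\hat z^j)}{\sum_j1/g(\hat z^j)}.$$
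>
> **Output:** $(x,s):=(x^0\hat x,\ s^0\hat s)$.

**Figure 1.** The branch-free algorithm.

**Theorem 4.1** For all $n\ge1$, $\kappa\ge0$ and $k\ge1$, the algorithm of Figure 1 is a program of length at most $\operatorname{poly}(n,1+\kappa,\Lambda(n))\cdot k$. On every admissible input it never divides by zero, and its output satisfies

$$Qx+Rs=b,\qquad x,s>0,\qquad x^Ts\le2^{-2^k}(x^0)^Ts^0.\tag{15}$$

**Proof:** The length bound follows from Lemma 2.3, Lemma 3.1 and Theorem 3.3.

*Feasibility.* Since $\mathrm{Ab}(t)\ge|t|$ for all real $t$, we have $\nu_j>\max_l(z_l^j)^-$. Thus $\hat z^j=z_G\big(y^j/(1+\nu_j)\big)$ is a positive point of $\mathcal F$, however inaccurate $y^j$ may be. So all divisors in steps 3 and 4 are positive, and $(\hat x,\hat s)$ is a positive point of $\mathcal F$. By (6),

$$\hat x^T\hat s\le\frac{K(N+1)}{\sum_j1/g(\hat z^j)}\le K(N+1)\min_jg(\hat z^j).\tag{16}$$

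*Accuracy.* Read each shift $\xi^j$ as an $n\times n$ matrix, so that $\|\xi^j\|\le n\tau$. Lemma 1.2 with $\eta=Kn\tau$ shows that

$$G_j=(1-Kn\tau)G+\xi^j\in\mathcal G(n,K),\qquad\|G_j-G\|\le2K^2n\tau.$$

The circuit is therefore correct at every $G_j$. The entries of $G$ have modulus at most $K\le1/\tau$, so Theorem 3.3 applies. It gives an index $j$ and a vector $y'$ such that $\|y^j-y'\|_\infty\le\tau$ and $z'=z_{G_j}(y')$ is nonnegative with $g(z')=0$.

By (5), applied to $G_j$, we have $e^Tz'\le Kn$. Hence $\|y'\|\le2Kn$, and

$$\|z^j-z'\|_\infty\le2Kn\tau+4K^3n^2\tau\le c\tau.$$

In particular $\|z^j\|_\infty\le1/\tau$. Lemma 3.1 gives $\nu_j\le\tau+2n(c\tau+\tau/2)\le4nc\tau$. Therefore $0<\hat z^j\le z'+5nc\tau e$. Since $c\tau\le\frac12$,

$$g(\hat z^j)\le5Kn^2c\tau+25n^3c^2\tau^2\le18Kn^3c\tau.$$

By (16), $\hat x^T\hat s\le36K^2n^5c\tau\le c^4\tau\le2^{-2^k}$. Finally, $x^Ts\le(\max_ix_i^0s_i^0)\,\hat x^T\hat s$, which gives (15). □

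**Corollary 4.2** Let $0<\varepsilon\le\frac14$. With the LO algorithm of (A), there is a program of length

$$\operatorname{poly}(n,1+\kappa)\cdot\log\log\tfrac1\varepsilon$$

that maps every admissible input to a strictly feasible point with $x^Ts\le\varepsilon\,(x^0)^Ts^0$.

**Proof:** Take $k=\lceil\log\log\frac1\varepsilon\rceil$ in Theorem 4.1. □

Without (A), the same conclusion holds with the additional factor $2^{O(n)}$. Newman's bound shows that the dependence on the accuracy cannot be improved.

**Theorem 4.3** Let $2^k\ge8+2\log n$. Any program that satisfies (15) on all admissible inputs, or only on those with $Q=I$ and $R=-I$, has length at least $2k-15$.

**Proof:** For $t\in[-1,1]$ take $b=(t,0,\dots,0)^T$, $x^0=e+b/2$ and $s^0=e-b/2$. These inputs are admissible for every $\kappa\ge0$, and they are affine in $t$.

Let the program have length $L$. Each operation at most doubles the largest degree obtained so far. Hence $f(t)=x_1+s_1$ is a rational function of degree at most $2^{L+1}$. By (15), $x_1-s_1=t$ and $x_1s_1\le n2^{-2^k}$. Thus

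$$0\le f(t)-|t|=2\min\{x_1,s_1\}\le2\sqrt n\,2^{-2^{k-1}}.$$

Applying (C) with $D=2^{L+3}$ gives

$$9\cdot2^{(L+3)/2}\ge\big(2^{k-1}-2-\tfrac12\log n\big)\ln2\ge2^{k-2}\ln2.$$

Hence $L\ge2k-15$. □

### 5. Concluding Remarks and Further Research

For each fixed $n$ and $\kappa$, the shortest branch-free method that reduces the gap by the factor $\varepsilon$ on all admissible inputs has length $\Theta(\log\log\frac1\varepsilon)$ as $\varepsilon\to0$. This statement does not depend on (A). With (A), the constant in the upper bound is polynomial in $n$ and $\kappa$. So the linear rate of the full-Newton step method is not forced by the absence of line searches, by degeneracy or by ill-conditioning.

The result has three limitations. First, it counts exact real operations and is not a bound on bit complexity. Second, the polynomial has a very large degree, and we do not propose the algorithm for practical use. Third, the quadratic rate describes a family of programs indexed by $k$, and not the iteration of one map.

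Three questions remain. Is there a single rational map, of polynomial cost, whose iterates attain the rate (15)? Can the cost of doubling the number of digits be brought close to that of $O(\sqrt n(1+\kappa))$ Newton steps? And can the bound be made additive, of the form $\operatorname{poly}(n,1+\kappa)+O(n\log\log\frac1\varepsilon)$?
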